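\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,hmargin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{1)}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{lem}[teor]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\detp}{\det\nolimits_+}
\DeclareMathOperator{\TAP}{TAP}
\DeclareMathOperator{\On}{On}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The TAP sum at the dynamic transition]{Over-counting and critical window for the TAP sum of the pure $p$-spin spherical model at the dynamic transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Thouless-Anderson-Palmer (TAP) ansatz replaces the partition function of a spin glass by a sum over TAP solutions. For the spherical pure $p$-spin model with $p\ge3$, work of Belius-Schmidt and Subag shows that this is correct up to a factor $e^{o(N)}$. We determine the factor above the static transition temperature.

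At each such fixed temperature other than the dynamic one it converges to an explicit constant. At the dynamic temperature the TAP sum over-counts by a factor of order $N^{1/8}$.

We also describe the critical window, of width $N^{-1/2}$, around the dynamic temperature. The Gibbs mass of thin slices around the non-zero relevant TAP solutions converges to a Gaussian distribution function, whose value at the transition is $1/2$. As a consequence, the autocorrelation of equilibrium Langevin dynamics at the transition stays bounded away from zero for any time $\exp(o(N^{1/4}))$.
\end{abstract}

\maketitle

\section{Introduction}

The TAP approach \cite{TAP77,KPV93,CS95} describes a mean field spin glass as a collection of states, one for each stable solution of the TAP equations. At the dynamic transition \cite{CHS93} a single paramagnetic state is expected to give way to exponentially many glassy ones, while the free energy stays analytic. Belius and Schmidt \cite{BS22} located this transition in the TAP variational principle of the pure spherical model. Their phase diagram is on the exponential scale. Here we ask how far it can be sharpened, and find that the dynamic transition sets a limit.

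Fix $p\ge3$. Let $H=H_N$ be the centered Gaussian field on $\R^N$ with $\E[H(x)H(x')]=N(x\cdot x')^p$. Write $d\sigma$ for the uniform probability measure on the unit sphere $S_{N-1}$, and for $\beta>0$ set
\[
Z_N=\int e^{\beta H(\sigma)}d\sigma,\qquad G_N(d\sigma)=Z_N^{-1}e^{\beta H(\sigma)}d\sigma .
\]
For $|m|<1$ the TAP energy is
\[
H_{\TAP}(m)=\beta H(m)+\frac N2\log(1-|m|^2)+N\On(|m|^2),\quad \On(q)=\frac{\beta^2}2\big(1-q^p-p(1-q)q^{p-1}\big).
\]
As in \cite{BS22}, a \emph{relevant TAP solution} is a local maximum $m$ of $H_{\TAP}$ such that $q=|m|^2$ satisfies
\[
p\beta^2(s^{p-1}-q^{p-1})\le\frac1{1-s}-\frac1{1-q}\quad\text{for all }s\in(q,1).
\]
The \emph{TAP sum} is
\[
Z_N^{\TAP}=\sum_{m\text{ relevant}}e^{H_{\TAP}(m)} .
\]
Let $\beta_s$ be the static inverse temperature of \cite{BS22}, and let
\[
\beta_d=\sqrt{\frac{(p-1)^{p-1}}{p(p-2)^{p-2}}}<\beta_s,\qquad q_d=\frac{p-2}{p-1},\qquad E_\infty=2\sqrt{\frac{p-1}p}.
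\]
By \cite{BS22} the solution $m=0$ dominates the TAP sum for $\beta<\beta_d$. For $\beta\in(\beta_d,\beta_s)$ it is dominated by exponentially many solutions with $|m|^2\approx q_*$, where $q_*$ is the root of $p\beta^2(1-q)q^{p-2}=1$ in $(q_d,1)$. Together with \cite{Sub23} these results identify the exponential rates of $Z_N^{\TAP}$ and $Z_N$. The derivation of the ansatz in \cite[Section 2]{BS22} assumes that over-counting is of lower order. Our first result gives its exact size.

We say that $\beta$ is \emph{in the window} if
\begin{equation}\label{window}
\beta=\beta_d\big(1+tN^{-1/2}\big)\quad\text{for a fixed }t\in\R .
\end{equation}
All limits in the window are expressed through the Gaussian density
\[
g_t(y)=\sqrt{\frac{p-2}{\pi p}}\exp\Big(-\frac{p-2}p(y-t)^2\Big).
\]

\begin{teor}[Exact error of the TAP sum]\label{thm:sum}
The following limits hold in probability.
\begin{enumerate}
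\item For fixed $\beta<\beta_d$ we have $Z_N^{\TAP}/Z_N\to1$.
\item In the window,
\[
N^{-1/8}\,\frac{Z_N^{\TAP}}{Z_N}\to\frac{q_d^{1/4}}{\sqrt{2(p-1)}}\int_0^\infty y^{-1/4}g_t(y)\,dy .
\]
\item For fixed $\beta\in(\beta_d,\beta_s)$,
\[
\frac{Z_N^{\TAP}}{Z_N}\to\sqrt{\frac{(1-q_*)(pq_*-p+2)}{(p-1)(q_*-q_d)}} .
\]
\end{enumerate}
\end{teor}

Thus for fixed $\beta<\beta_s$ the error in $\log Z_N^{\TAP}=\log Z_N+o(N)$ can be improved to $O(1)$ if and only if $\beta\neq\beta_d$. At $\beta_d$ it equals $\frac18\log N+O(1)$.

The theorem also decides which solutions dominate at $\beta_d$. This temperature is placed in the phase of $m=0$ in \cite[Theorem 1.3]{BS22}, but the proof there treats $\beta<\beta_d$, and \cite[Lemma 8.9]{BS22} shows that the variational principle has a tie at $\beta_d$. By part 2) the non-zero solutions win the tie, and they do so throughout the window.

The next theorem finds the true weight of these solutions. For $m\ne0$ let $\hat m=m/|m|$ and define the \emph{depth} $y(m)$ by
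\[
H(\hat m)=NE_\infty\Big(1+\frac{q_d\,y(m)}{2\sqrt N}\Big).
\]
Non-zero relevant solutions have positive depth. Define the \emph{slice}
\begin{equation}\label{slice}
B(m)=\big\{\sigma\in S_{N-1}:\big|\sigma\cdot\hat m-|m|\big|\le\ell_N\big\},\quad\text{where }N^{3/8}\ell_N\to\infty,\ \ \ell_N\le N^{-1/3}.
\end{equation}
For $J\subset(0,\infty)$ let $\cN_J(\sigma)$ be the number of non-zero relevant solutions $m$ with $y(m)\in J$ and $\sigma\in B(m)$.

\begin{teor}[Critical window of the Gibbs measure]\label{thm:gibbs}
In the window, for slices as in \eqref{slice} and every interval $J\subset(0,\infty)$,
\[
G_N(\cN_J=1)\to\int_Jg_t(y)\,dy\qquad\text{and}\qquad G_N(\cN_J\ge2)\to0
\]
in probability. In particular at $\beta=\beta_d$ the Gibbs mass of the union of all the slices tends to $1/2$.
\end{teor}

So the appearance of TAP states in the Gibbs measure is spread over a range of $\beta$ of order $N^{-1/2}$. The squared radii of these states fluctuate on the larger scale $N^{-1/4}$, since by Lemma \ref{lem:window}
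\[
|m|^2=q_d+\frac{2\sqrt{q_d\,y(m)}}{p-1}N^{-1/4}+O(N^{-1/2})\quad\text{for bounded }y(m).
\]

Our last result shows that these states are metastable. Let $(\sigma_s)_{s\ge0}$ be the Langevin dynamics on $S_{N-1}$ with generator $N^{-1}(\Delta_{\rm sp}+\beta\nabla_{\rm sp}H\cdot\nabla_{\rm sp})$, started from $G_N$. Let $C_N(T)$ be the expectation of $\sigma_0\cdot\sigma_T$ given $H$.

\begin{teor}[Slow relaxation in the window]\label{thm:dyn}
Let $\beta$ be in the window, $h\ge0$ and $0\le T_N\le\exp((h+o(1))N^{1/4})$. For every $\eta>0$, with probability tending to one,
\[
C_N(T_N)\ge q_d\int_{y_h}^\infty g_t(y)\,dy-\eta,\qquad\text{where }y_h=\frac1{q_d}\Big(\frac{3h}4\Big)^{2/3}.
\]
\end{teor}

At $\beta_d$ this gives $C_N(T_N)\ge q_d/2-o(1)$ for all times $\exp(o(N^{1/4}))$, although two independent Gibbs samples are asymptotically orthogonal. We do not prove a matching upper bound on $C_N$, and we do not treat $\beta\ge\beta_s$.

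\subsection{Relation to earlier work}
The scales $N^{-1/2}$ and $N^{-1/4}$ were predicted in physics. Sarlat, Billoire, Biroli and Bouchaud \cite{SBBB09} found the first in the random orthogonal model, and attributed it to sample to sample fluctuations of the transition temperature. Franz, Parisi, Ricci-Tersenghi and Rizzo \cite{FPRR11} related the transition to a spinodal point in a Gaussian random field that varies from state to state. This gives the second scale, and the picture that a Gaussian variable decides whether a configuration lies in a well. Theorem \ref{thm:gibbs} is a rigorous form of that picture. Its limit is deterministic, so in our model the randomness comes from the Gibbs sample and not from the disorder.

The rigorous results that we know of concern fixed $\beta$. Subag \cite{Sub17b} relates $Z_N$ to the highest local maxima up to bounded factors when $\beta$ is large. Ben Arous and Jagannath \cite{BJ24} study slices around critical points on the exponential scale, and find metastable wells of exponentially small mass. Kim \cite{Kim26} shows that for $p=3$ and $\beta\le\beta_d$ there is no shattering in their sense, which requires pairwise disjoint slices. This is consistent with Theorem \ref{thm:gibbs}, where slices may meet in a set of vanishing Gibbs mass. Dembo and Subag \cite{DS25} describe equilibrium dynamics for times of order one.

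We use several existing ideas. The planted model and the bound in Lemma \ref{lem:planted} are standard; see \cite{JLM20,EMS23,HMP24}. The weighted Kac-Rice formula \eqref{KR2} appears in \cite[Lemma 4.4]{Kim26}, where it is evaluated on the exponential scale. The second moment method for critical points is due to Subag \cite{Sub17a}, for fixed energies beyond the threshold $E_\infty$; see also \cite{SZ21} for large $p$. We need it at distance $N^{-1/2}$ from the threshold and with Gibbs weights, and obtain this from hypercontractivity. Lemma \ref{lem:unique} uses a near-critical version of topological trivialization \cite{Fyo15,BCNS22}.

\subsection{Structure of paper}
Section \ref{sec:heur} explains the exponents and is not used in the proofs. Section \ref{sec:prel} collects known facts. Section \ref{sec:det} expands the TAP rate function, and Section \ref{sec:mom} contains the moment estimates. The three theorems are proved in Sections \ref{sec:sum}, \ref{sec:gibbs} and \ref{sec:dyn}. Constants $c,C>0$ may change from line to line and may depend on all fixed parameters, but not on $N$.

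\section{Heuristic derivation of the exponents}\label{sec:heur}

Consider a local maximum of $H$ on the sphere with energy $N(E_\infty+x)$, where $x>0$ is small and $\beta\approx\beta_d$. Along its ray, $H_{\TAP}/N$ behaves like $x\delta-\delta^3/3$ in the variable $\delta=|m|^2-q_d$, up to constants. The TAP solution is therefore at $\delta\asymp x^{1/2}$. It has curvature of order $x^{1/2}$ and lies behind a barrier of order $Nx^{3/2}$.

The sum of TAP energy and complexity is quadratic in $x$ to leading order, which selects $x\asymp N^{-1/2}$. This gives $\delta\asymp N^{-1/4}$ and barriers of order $N^{1/4}$. The thermal width of a state is $(Nx^{1/2})^{-1/2}\asymp N^{-3/8}$, which explains the lower limit in \eqref{slice}.

The weight $e^{H_{\TAP}(m)}$ omits two powers of $x$. The width of the state contributes $x^{-1/4}$. On the other hand, the Hessian at a local maximum is biased by its determinant, and this lowers the mean Gibbs factor on the slice by $x^{1/2}$. On average a slice therefore contributes $x^{1/4}e^{H_{\TAP}(m)}$ to $Z_N$, and the TAP sum is too large by $x^{-1/4}\asymp N^{1/8}$.

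\section{Preliminaries}\label{sec:prel}

\subsection{Relevant TAP solutions}
Let $\gamma=\sqrt{p(p-1)}$. For $u\in S_{N-1}$ put
\[
\lambda(u)=\frac{pH(u)}{N\gamma},\qquad M(u)=-\frac{\nabla^2_{\rm sp}H(u)}{N\gamma},
\]
so that $\lambda(\hat m)=2+q_dy(m)N^{-1/2}$. For $|\lambda|\ge2$ define $v=v(\lambda)\in(0,1]$ by $|\lambda|=v+1/v$. The logarithmic potential of the semicircle law on $[-2,2]$ is the $C^1$ function
\[
\Omega(\lambda)=\frac{\lambda^2}4-\frac12\ \ (|\lambda|\le2),\qquad\Omega(\lambda)=\frac{v^2}2-\log v\ \ (|\lambda|\ge2).
\]
For $\lambda>2$ we have $\Omega'=v$ and $\Omega''=-v^2/(1-v^2)$. Define
\begin{gather*}
I(\lambda)=\frac12+\frac12\log(p-1)-\frac{p-1}{2p}\lambda^2+\Omega(\lambda),\qquad
f(\lambda,q)=\frac{\beta\gamma}pq^{p/2}\lambda+\frac12\log(1-q)+\On(q),\\
w(q)=\beta\gamma(1-q)q^{p/2-1},\qquad a(q)=p\beta^2(1-q)q^{p-2},\qquad\Gamma(\lambda,q)=I(\lambda)+f(\lambda,q)-\frac{\beta^2}2 .
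\end{gather*}
Then $H_{\TAP}(m)=Nf(\lambda(\hat m),|m|^2)$ and $\max a=a(q_d)=\beta^2/\beta_d^2$. Moreover
\begin{equation}\label{basic}
w^2=(p-1)(1-q)a,\qquad\frac{w'}w=-\frac{pq-p+2}{2q(1-q)},\qquad\partial_qf=\frac w{2(1-q)}\Big(\lambda-w-\frac1w\Big).
\end{equation}
For $\lambda\ge2$ let $q_\lambda$ be the root of $w(q)=v(\lambda)$ in $(\frac{p-2}p,1)$, if there is one. It exists for all $\lambda\ge2$ when $\beta$ is close to or larger than $\beta_d$. Put $\Theta(\lambda)=\Gamma(\lambda,q_\lambda)$. We use the following results from \cite[Section 4, Theorem 1.4 and Lemma 8.7]{BS22}.
\begin{itemize}
\item[(F1)] The point $m=0$ is relevant if and only if $\beta\le\beta_d$. The other relevant solutions are the points $\sqrt{q_\lambda}\,u$, where $u$ is a local maximum of $H$ on $S_{N-1}$, $\lambda=\lambda(u)>2$ and $q_\lambda$ exists.
\item[(F2)] For $\beta\in(\beta_d,\beta_s)$ the function $\Theta$ has a unique maximizer $\lambda_*$ on $[2,\infty)$. It satisfies $\lambda_*>2$, $q_{\lambda_*}=q_*$, $\Theta(\lambda_*)=0$ and $I(\lambda_*)=-\frac12(\beta^2q_*^p+q_*+\log(1-q_*))>0$.
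\end{itemize}
With probability tending to one, $|H|$ and $|\nabla H|$ are at most $CN$ on the unit ball. We therefore fix a large constant $A$ and from now on \emph{discard all TAP solutions with $\lambda(\hat m)>A$}. This does not affect the theorems.

\subsection{The planted model}
Let $L_N=e^{-N\beta^2/2}Z_N$. Under the planted law $\Q$, the point $\sigma$ is uniform and $H(x)=H^0(x)+N\beta(x\cdot\sigma)^p$, where $H^0$ is independent of $\sigma$ and has the original law of $H$. By Gaussian tilting, $\E_\Q F(\sigma,H)=\E[L_N\int F(\sigma,H)G_N(d\sigma)]$.

\begin{lem}\label{lem:planted}
Let $\beta=\beta_N\to\beta_0\in(0,\beta_s)$ and $\chi(r)=\beta_0^2r^p+r+\log(1-r)$.
\begin{enumerate}
\item For $r_0\in(0,1)$ and $\eta>0$, with $\Q$-probability tending to one,
\[
L_N\,G_N(\sigma':|\sigma\cdot\sigma'|\ge r_0)\le\exp\Big(\frac N2\max_{r\ge r_0}\chi(r)+\eta N\Big).
\]
\item We have $\E|L_N-1|\to0$, and $\int(\sigma\cdot\sigma')^2dG_N^{\otimes2}\to0$ in probability.
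\end{enumerate}
\end{lem}

\begin{proof}
1) On the section $\{\sigma':\sigma\cdot\sigma'=r\}$ the field $\beta_0(H^0(\sigma')-H^0(r\sigma))$ is a spherical model with mixture $\zeta(x)=\beta_0^2((r^2+(1-r^2)x)^p-r^{2p})$. By the Crisanti-Sommers formula \cite{Tal06,Che13}, its limiting free energy is at most
\[
\frac12\Big(\zeta(1)-\zeta(x)+\frac x{1-x}+\log(1-x)\Big)\quad\text{for each }x\in[0,1).
\]
The choice $x=|r|/(1+|r|)$ gives $\frac12(\beta_0^2(1-|r|^p)+|r|-\log(1+|r|))$. Adding the planted term $\beta_0^2r^p$, the entropy $\frac12\log(1-r^2)$ and $-\beta_0^2/2$ gives at most $\chi(|r|)/2$. Apply this on a fine grid of values of $r$. The bounds on $|H^0|$ and $|\nabla H^0|$ handle the points between the sections, the small caps around $\pm\sigma$, and the replacement of $\beta_N$ by $\beta_0$.

2) We have $\chi'(r)=\frac r{1-r}(a(r)-1)$, with $a$ taken at $\beta_0$. So $\chi$ is strictly decreasing if $\beta_0\le\beta_d$. Otherwise it decreases near $0$, and its only local maximum in $(0,1)$ is $q_*$, where it is negative by (F2). Hence $\chi<0$ on $(0,1)$.

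Split $L_N=L'+L''$, where $L'$ comes from $|\sigma\cdot\sigma'|<r_0$. By 1) the event $\mathcal A=\{L''\le1/N\}$ has $\Q(\mathcal A)\to1$. Since $p\ge3$, for small $r_0$ we have
\[
\E_\Q L'=\int_{|\sigma\cdot\sigma'|<r_0}e^{N\beta^2(\sigma\cdot\sigma')^p}d\sigma'\to1 .
\]
Also $\E_\Q L_N^{-1}=1$. Thus $\E_\Q[(L_N+L_N^{-1}-2)1_{\mathcal A}]\to0$, and $L_N\to1$ in $\Q$-probability. By Scheff\'e's lemma $\E|L_N-1|=\E_\Q|1-L_N^{-1}|\to0$. The claim about the overlap now follows from 1).
\end{proof}

\subsection{Kac-Rice formulas}
Let $W_j$ be a GOE matrix of size $N-j$ whose $(k,l)$ entry has variance $(1+\delta_{kl})/N$. For fixed $u$ we have $\lambda(u)\sim\mathsf N(0,\frac p{(p-1)N})$, $\nabla_{\rm sp}H(u)\sim\mathsf N(0,Np\,\mathrm{Id})$ and $M(u)=\lambda(u)-W_1$, with $\lambda(u)$, $\nabla_{\rm sp}H(u)$ and $W_1$ independent \cite[Lemma 3.2]{ABC13}. For $\phi\ge0$ the Kac-Rice formula and Stirling's formula give
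\begin{equation}\label{KR1}
\E\sum_{u\text{ critical}}\phi(\lambda(u),M(u))=c_N\int e^{N(I(\lambda)-\Omega(\lambda))}\,\E\big[|\det M|\,\phi(\lambda,M)\big]d\lambda ,
\end{equation}
where $M=\lambda-W_1$ and $c_N\sim\sqrt{N/(\pi p)}$.

Now let $\sigma=\alpha u+\sqrt{1-\alpha^2}\,\tau$, with $\alpha\in(0,1)$ and $\tau\perp u$ a unit vector. Then
\begin{equation}\label{tildeH}
\tilde H=H(\sigma)-\alpha^pH(u)-\alpha^{p-1}\sqrt{1-\alpha^2}\,\partial_\tau H(u)
\end{equation}
is independent of $H(u)$ and $\nabla_{\rm sp}H(u)$. It satisfies $\E e^{\beta\tilde H}=e^{N\On(\alpha^2)}$ and $\Cov(W_1,\beta\tilde H)=w(\alpha^2)\tau\tau^T$. The overlap $\alpha$ of $u$ with a uniform point has density $c_N'(1-\alpha^2)^{(N-3)/2}$, where $c_N'\sim\sqrt{N/(2\pi)}$. So for $\phi\ge0$ supported on $\alpha>0$, tilting gives
\begin{equation}\label{KR2}
\E_\Q\sum_{u\text{ critical}}\phi(\lambda(u),u\cdot\sigma,M(u))=c_Nc_N'\iint\frac{e^{N(\Gamma(\lambda,\alpha^2)-\Omega(\lambda))}}{(1-\alpha^2)^{3/2}}\,\E\big[|\det M|\,\phi(\lambda,\alpha,M)\big]d\alpha\,d\lambda ,
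\end{equation}
where now $M=\lambda-W_1-w(\alpha^2)\tau\tau^T$.

For pairs we use \cite[Theorem 5, Lemmas 6 and 7]{Sub17a}. Let $\Lambda\subset(2,\infty)$ be a bounded open interval. The expected number of pairs of critical points with $\lambda(u),\lambda(u')\in\Lambda$ and $\epsilon<|u\cdot u'|<1$ has exponential rate at most $\sup\{2I(\lambda)+\psi(r,\lambda):\lambda\in\Lambda,\ \epsilon<|r|<1\}$, where
\[
\psi(r,\lambda)=\frac12\log\frac{1-r^2}{1-r^{2p-2}}+\frac{p-1}p\,\frac{\lambda^2(r^p-r^{2p-2})}{1-r^{2p-2}+(p-1)r^{p-2}(1-r^2)} .
\]
Moreover, if $I(\lambda)>0$ then the continuous extension of $\psi(\cdot,\lambda)$ is negative on $(0,1]$.

Note that $\psi(r,\lambda)\le\psi(|r|,\lambda)$, and that the latter is non-decreasing in $\lambda\ge2$. The pairs $u'=\pm u$ are counted by the first moment, which has rate $I$ \cite{ABC13}. We obtain the following.
\begin{itemize}
\item[(F3)] Let $\lambda_0\ge2$ with $I(\lambda_0)>0$, and let $\epsilon>0$. There is $c_0>0$ such that, for sets $\Lambda_N\subset(2,\infty)$ shrinking to $\lambda_0$ and large $N$, the expected number of pairs of critical points with $\lambda(u),\lambda(u')\in\Lambda_N$ and $|u\cdot u'|>\epsilon$ is at most $e^{N(2I(\lambda_0)-c_0)}$.
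\end{itemize}
This applies to $\lambda_0=2$, as $I(2)=\frac12\log(p-1)-\frac{p-2}p>0$.

\subsection{Random matrices}
An event is \emph{overwhelmingly likely} if its complement has probability $O(N^{-D})$ for every $D$, uniformly in the parameters. Put $\lambda_N=2+N^{-3/5}$. For $j\le4$, a unit vector $\tau$ and $\lambda\in[\lambda_N,A]$ it is overwhelmingly likely that
\begin{equation}\label{iso}
\|W_j\|<\lambda_N\qquad\text{and}\qquad\big|\tau^T(\lambda-W_j)^{-1}\tau-v(\lambda)\big|\le N^{-1/3}.
\end{equation}
The first bound follows from \cite{LR10}. The second is the isotropic law outside the spectrum \cite[Theorem 2.3]{KY13}, whose error is $N^{-1/2+o(1)}(\lambda-2)^{-1/4}\le N^{-7/20+o(1)}$.

\section{Deterministic expansion of the TAP rate function}\label{sec:det}

We first write $\Theta$ in a form that is easy to expand.

\begin{lem}\label{lem:theta}
With $q=q_\lambda$ and $a=a(q)$,
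\begin{equation}\label{theta}
\Theta(\lambda)=\frac12\Big(a-1-\log a-\frac{(a-1)^2}{p(1-q)a}\Big),\qquad\Theta'(\lambda)=\partial_\lambda\Gamma(\lambda,q)=\frac{p-1}{pv}(a-1).
\end{equation}
If $a\le a_0<1$ then $\Theta(\lambda)\le-c(a_0)<0$. For $\beta\in(\beta_d,\beta_s)$ we have $\Theta''(\lambda_*)=-\frac{2(p-1)}{p(pq_*-p+2)}$.
\end{lem}

\begin{proof}
Put $D=p(1-q)a$. From $w=v$ and \eqref{basic} we get
\[
\frac{\beta\gamma}pq^{p/2}=\frac{aqv}D,\qquad\frac{p-1}p=\frac{v^2}D,\qquad2\On(q)-\beta^2=-aq-\frac{a^2q^2}D .
\]
The logarithms in $2\Theta$ add up to $-\log a$. Hence $2\Theta=-\log a+s-s^2/D$ with $s=1+v^2-aq=D+1-a$, which is the first formula. The second follows from $\partial_qf(\lambda,q_\lambda)=0$ and $\partial_\lambda\Gamma=\frac{qv}{p(1-q)}-\frac{p-1}p\lambda+v$.

As $p(1-q)\le2$ we have $4\Theta\le a-1/a-2\log a$. The right side is strictly increasing and vanishes at $a=1$, which gives the next claim. Finally, \eqref{basic} gives $\frac{dq_\lambda}{d\lambda}=\frac{2q(1-q)v}{(1-v^2)(pq-p+2)}$, and $a'(q)=-\frac{1-v^2}{q(1-q)}$ when $a=1$. Differentiating $\Theta'$ gives the last claim.
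\end{proof}

\begin{lem}\label{lem:window}
Let $\beta$ be in the window and $\lambda=2+q_dyN^{-1/2}\in[2,A]$.
\begin{enumerate}
\item We have $N\Theta(\lambda)\le C-cy^2$. Uniformly for bounded $y$,
\[
N\Theta(\lambda)\to-\frac{p-2}p(y-t)^2,\quad\Theta'(\lambda)=O(N^{-1/2}),\quad q_\lambda=q_d+\frac{2\sqrt{q_dy}}{p-1}N^{-1/4}+O(N^{-1/2}).
\]
\item Let $\kappa=(1-v^2)(pq_\lambda-p+2)/(1-q_\lambda)^2$. Uniformly in $\lambda$, for small $s$,
\[
\Gamma\big(\lambda,(\sqrt{q_\lambda}+s)^2\big)=\Theta(\lambda)-\tfrac12\kappa s^2+O(|s|^3).
\]
\item For bounded $y$ and $q=2q_d-q_\lambda+O(N^{-1/2})$ we have $N\Gamma(\lambda,q)=-\frac43(q_dy)^{3/2}N^{1/4}+O(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\delta=q-q_d$. At $(\beta_d,q_d)$ we have $w=a=1$, $w'=-\frac{p-1}2$, $a'=0$ and $a''=-\frac{(p-1)^2}{q_d}$. Hence
\begin{equation}\label{wexp}
w(q)=1-\frac{p-1}2\delta+O(\delta^2+N^{-1/2}),\qquad a(q)=1+\frac{2t}{\sqrt N}-\frac{(p-1)^2}{2q_d}\delta^2+O(|\delta|^3+N^{-1}).
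\end{equation}
Put $x=\lambda-2$, so that $1-v=\sqrt x+O(x)$. For small $x$ it follows that
\[
q_\lambda-q_d=\frac{2\sqrt x}{p-1}+O(x+N^{-1/2}),\qquad a(q_\lambda)-1=\frac{2(t-y)}{\sqrt N}+O(x^{3/2}+N^{-3/4}).
\]
By \eqref{theta} we have $\Theta=-\big(\frac{p-2}{4p}+O(|a-1|+|q_\lambda-q_d|)\big)(a-1)^2$. This proves 1) for $x\le\eta$, with $\eta$ a small constant. For $x\ge\eta$ the value $a(q_\lambda)$ stays below a constant $a_0<1$, so $\Theta\le-c$. This suffices because $y^2\le CN$.

Part 2) is Taylor's formula, with the second derivative computed from \eqref{basic}. For 3), \eqref{basic} and \eqref{wexp} give
\[
\partial_qf=\frac{p-1}2\Big(x-\frac{(p-1)^2}4\delta^2\Big)+O(N^{-3/4})\quad\text{for }|\delta|\le CN^{-1/4}.
\]
The integral of the main term over $|\delta|\le2\sqrt x/(p-1)$ is $\frac43x^{3/2}$. The errors, including those from the endpoints, are $O(1/N)$, and so is $\Theta(\lambda)$.
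\end{proof}

\section{Moments near the threshold}\label{sec:mom}

\subsection{Expected determinants}
Let $\detp M$ be $\det M$ if $M$ is positive definite, and zero otherwise. Put $\cD(\lambda,\theta)=\E\detp(\lambda-W_1-\theta\tau\tau^T)$ for a unit vector $\tau$. This is non-increasing in $\theta$.

\begin{lem}\label{lem:dets}
Let $1\le j\le4$ and $\theta\in[0,2]$. The following hold uniformly.
\begin{enumerate}
\item For $\lambda\in\R$: $\E\det(\lambda-W_j)^2\le CN^3e^{2N\Omega(\lambda)}$.
\item For $\lambda\in[\lambda_N,A]$: $\E\detp(\lambda-W_j)=(1+o(1))\,v^j(1-v^2)^{-1/2}e^{N\Omega(\lambda)}$.
\item For $\lambda>2$: $\cD(\lambda,0)\le C(1-v^2)^{-1/2}e^{N\Omega(\lambda)}$.
\item For $\lambda\in[\lambda_N,A]$: $\cD(\lambda,\theta)=\cD(\lambda,0)\big((1-\theta v)_++O(N^{-1/3})\big)$.
\item For $\lambda\in(2,\lambda_N]$: $\cD(\lambda,\theta)\le C\big(|1-\theta|+N^{-3/10}\big)(1-v^2)^{-1/2}e^{N\Omega(\lambda)}$.
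\end{enumerate}
\end{lem}

\begin{proof}
Let $n=N-j$, so that $n!/N^n\sim\sqrt{2\pi N}e^{-N}$.

1) Let $X_k$ be a GOE matrix of size $k$ with off-diagonal variance one. By \cite{Kos08},
\[
\sum_{k\ge0}\frac{z^k}{k!}\E\det(x-X_k)^2=\frac{\exp(x^2z/(1+z))}{(1-z)^{5/2}(1+z)^{1/2}},\qquad0<z<1 .
\]
Bound the $n$-th term by the sum, with $x=\sqrt N\lambda$. Taking $z=1-1/N$ if $|\lambda|\le2$, and $z=v^2(1-1/N)$ otherwise, gives the claim.

2) Expansion along a row gives the Hermite recursion for expected determinants. So $P_n(\lambda)=\E\det(\lambda-W_j)$ is $n!/N^n$ times the coefficient of $z^n$ in $e^{N(\lambda z-z^2/2)}$. By Cauchy's formula on $|z|=v$,
\[
P_n(\lambda)=\frac{n!}{2\pi(Nv)^n}\int_{-\pi}^\pi e^{N\Phi(s)+ijs}ds,\qquad\Phi(s)=(1+v^2)e^{is}-\frac{v^2}2e^{2is}-is .
\]
We have $\Phi(s)=1+\frac{v^2}2-\frac{1-v^2}2s^2+O(|s|^3)$ and
\[
\operatorname{Re}\Phi(s)-\Phi(0)=-(1-\cos s)(1-v^2\cos s)\le-c(1-v^2)s^2 .
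\]
Therefore
\begin{equation}\label{Pbound}
|P_n(\lambda)|\le C(1-v^2)^{-1/2}e^{N\Omega(\lambda)}\quad\text{for all }\lambda>2 .
\end{equation}
For $\lambda\ge\lambda_N$ we have $N(1-v^2)^3\ge cN^{1/10}$. Rescaling $s$ by $\sqrt{N(1-v^2)}$ and using dominated convergence then shows that $P_n(\lambda)$ has the asymptotics claimed in 2). By 1), \eqref{iso} and Cauchy-Schwarz, replacing $\det$ by $\detp$ costs $O(N^{-D}e^{N\Omega})$ for every $D$.

3) Let $\varrho_N$ be the one-point intensity of the density proportional to $\prod_{k<l}|x_k-x_l|\prod_ke^{-x_k^2/2}$ on $\R^N$, and let $x=\lambda\sqrt{N/2}$. Singling out one coordinate and using Mehta's integral gives
\[
\E|\det(\lambda-W_1)|=b_Ne^{x^2/2}\varrho_N(x),\qquad b_N=\sqrt2\,\big(\tfrac N2-1\big)!\,(2/N)^{(N-1)/2}\le Ce^{-N/2}.
\]
In terms of the orthonormal Hermite functions $\varphi_k$ we have \cite[Chapter 7]{Meh04}
\[
\varrho_N(x)=\sum_{k<N}\varphi_k(x)^2+b_N'\varphi_{N-1}(x)-\sqrt{N/2}\,\varphi_{N-1}(x)\int_x^\infty\varphi_N
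\]
for a constant $b_N'$. The last term is negative, since $x>\sqrt{2N}$ exceeds the zeros of $\varphi_{N-1}$ and $\varphi_N$. The middle term contributes a multiple of $P_{N-1}(\lambda)$. Letting $\lambda\to\infty$ shows that the multiple is one, so \eqref{Pbound} applies. For the first term, Mehler's formula gives
\[
\sum_{k<N}\varphi_k(x)^2\le z^{-N}\sum_kz^k\varphi_k(x)^2=\frac{z^{-N}e^{-x^2(1-z)/(1+z)}}{\sqrt{\pi(1-z^2)}} .
\]
With $z=v^2$ its contribution is at most $C(1-v^2)^{-1/2}\exp(N(2\Omega-\lambda^2/4+1/2))$. This suffices, since $\Omega\le\lambda^2/4-1/2$.

4) and 5) We have
\[
\detp(\lambda-W_1-\theta\tau\tau^T)=\detp(\lambda-W_1)\big(1-\theta\,\tau^T(\lambda-W_1)^{-1}\tau\big)_+ .
\]
The event where \eqref{iso} fails is negligible, as in 2). This proves 4). For 5), use \eqref{iso} at $\lambda_N$. If $\lambda-W_1$ is positive definite then $\tau^T(\lambda-W_1)^{-1}\tau\ge\tau^T(\lambda_N-W_1)^{-1}\tau\ge1-CN^{-3/10}$. Now apply 3).
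\end{proof}

\subsection{Nearly orthogonal pairs}
A \emph{frame} is an orthonormal pair $(u,\tau)$. Fix $b\in\{0,\beta\}$. Given a frame and parameters $\lambda$ and $\alpha\in(0,1)$, put $\sigma=\alpha u+\sqrt{1-\alpha^2}\tau$ and $\theta=(b/\beta)w(\alpha^2)$. Let
\[
\cK_1=\mathsf p(\lambda,0)\;\E\big[\detp M(u)\,e^{bH(\sigma)}\,\big|\,\lambda(u)=\lambda,\ \nabla_{\rm sp}H(u)=0\big],
\]
where $\mathsf p$ is the density of $(\lambda(u),\nabla_{\rm sp}H(u))$. Up to normalization this is the Kac-Rice intensity of local maxima weighted by $e^{bH(\sigma)}$.

Let $\cK_1'$ be the same quantity for a second, primed, frame and parameters. Let $\cK_2$ be the two-point intensity. It is defined in the same way, using the joint density, the product of the two weights, and conditioning at both $u$ and $u'$. Finally let
\[
\Delta=\max\{|u\cdot u'|,|u\cdot\tau'|,|\tau\cdot u'|,|\tau\cdot\tau'|\}.
\]

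\begin{lem}\label{lem:pairs}
Suppose $\lambda,\lambda'\in[\lambda_N,A]$ and $\min(1-\theta v,1-\theta'v')\ge cN^{-1/4}$. There is $\epsilon_0>0$ such that, uniformly for $\Delta\le\epsilon_0$,
\[
\cK_2\le(1+o(1))\exp\big(CN^{1/4}\Delta+CN\Delta^3\big)\,\cK_1\cK_1' .
\]
\end{lem}

\begin{proof}
Let $r=u\cdot u'$. Let $V$ be the four-dimensional span of the frames, and let $k,l$ index an orthonormal basis of $V^\perp$. The three fields $H|_V$, $(\partial_kH|_V)_k$ and $(\partial_k\partial_lH|_V)_{k,l}$ are independent. Split the tangent space at $u$ into $V^\perp$ and $V\cap u^\perp$, and write
\[
M(u)=\begin{pmatrix}\lambda-W&Y\\Y^T&K\end{pmatrix},
\]
and similarly at $u'$. The $3\times3$ block $K$ depends on the first field, $Y$ on the second and $W$ on the third. We condition at both points and tilt by $e^{bH(\sigma)+bH(\sigma')}$. The three fields remain independent, and we treat them in turn.

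\emph{Step 1: the first field.} Let $X=(H(u),\tilde H,H(u'),\tilde H')$, with $\tilde H$ as in \eqref{tildeH}. Let $X^\nabla$ be the six components in $V$ of the two spherical gradients. The variables in $(X,X^\nabla)$ that belong to the same frame are uncorrelated. Both $H(u)$ and $\tilde H$ are combinations, with bounded coefficients, of values of $H$ on the great circle through $u$ and $\tau$. Differentiating the covariance and using $p\ge3$ therefore gives
\[
\tfrac1N\Cov(X)=\text{diagonal part}+O(\Delta^3),\quad\tfrac1N\Cov(X,X^\nabla)=O(\Delta^2),\quad\tfrac1N\Cov(X^\nabla)=p\,\mathrm{Id}+O(\Delta).
\]
So conditioning on $X^\nabla=0$ changes $\Cov(X)/N$ by $O(\Delta^4)$. Consider the density of the conditioned variables of this field, times the conditional expectation of $e^{bH(\sigma)+bH(\sigma')}$. It equals the product of its one-point analogues up to a factor $(1+O(\Delta))e^{O(N\Delta^3)}$.

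After conditioning and tilting, the entries of $K$ are Gaussian with variance $O(1/N)$. The matrix $\lambda-K$ is the Euclidean Hessian on $V\cap u^\perp$ divided by $N\gamma$. Its mean is its covariance, given $X^\nabla$, with $c_1H(u)+c_2H(u')+b\tilde H+b\tilde H'$ for some bounded $c_1,c_2$. Its covariance with $H(u)$ is zero, with $b\tilde H$ it is $\theta\tau\tau^T$, and with the primed variables it is $O(\Delta^{p-2})$. Conditioning on $X^\nabla$ changes these by $O(\Delta^2)$. So it is overwhelmingly likely that
\begin{equation}\label{Kblock}
K=\lambda-\theta\tau\tau^T+O(\Delta+N^{-1/3}).
\end{equation}

\emph{Step 2: the second field.} The variables $\partial_kH(u)$ and $\partial_kH(u')$ have correlation $r^{p-1}$. Over all $k$, their joint density at zero is the product of the marginal densities times $(1-r^{2p-2})^{-(N-4)/2}\le e^{CN\Delta^3}$. After conditioning, the rows of $Y$ are independent centered Gaussian vectors with covariance $(\mathrm{Id}+O(\Delta))/N$. Since $Y$ is independent of $W$, we may apply \eqref{iso} to its columns and to their pairwise sums. It is thus overwhelmingly likely that
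\[
Y^T(\lambda-W)^{-1}Y=v\,\mathrm{Id}+O(\Delta+N^{-1/3}).
\]
By the Schur complement formula, $\detp M(u)=FS$, where $F=\detp(\lambda-W)$ and $S=\detp(K-Y^T(\lambda-W)^{-1}Y)$. When $F>0$ we have $S\le\|K\|^3$. By \eqref{Kblock} and $\lambda-v=1/v$ it is overwhelmingly likely that
\begin{equation}\label{Sbound}
S\le v^{-3}(1-\theta v)+C(\Delta+N^{-1/3})\le(1+o(1))\,e^{CN^{1/4}\Delta}\,v^{-3}(1-\theta v).
\end{equation}

\emph{Step 3: the third field.} The matrices $W,W'$ are copies of $W_4$ with entrywise correlation $r^{p-2}$. Put $\rho=|r|^{p-2}\le\Delta$. The two-function form of Gaussian hypercontractivity \cite[Section 11.1]{OD14} states that $\E[FF']\le\|F\|_{1+\rho}\|F'\|_{1+\rho}$. By Lemma \ref{lem:dets} 1) and 2) we have $\|F\|_2\le N^C\E F$, so interpolation between $L^1$ and $L^2$ gives $\|F\|_{1+\rho}\le N^{C\rho}\E F$. Hence
\begin{equation}\label{hyper}
\E[FF']\le N^{C\Delta}\,\E F\,\E F' .
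\end{equation}
For $\rho\le1/3$, hypercontractivity applied to $F^{3/2}$ and $F'^{3/2}$ also gives $\|FF'\|_{3/2}\le\|F\|_2\|F'\|_2$. By H\"older's inequality, the event where \eqref{Sbound} or its primed version fails thus contributes $O(N^{-D})\E F\,\E F'$ to $\E[FSF'S']$, for every $D$.

Finally, $v^{-3}(1-\theta v)\E F=(1+o(1))\cD(\lambda,\theta)$ by Lemma \ref{lem:dets} 2) and 4). So \eqref{Sbound} and \eqref{hyper} give
\[
\E[\detp M(u)\detp M(u')]\le(1+o(1))e^{CN^{1/4}\Delta}\cD(\lambda,\theta)\cD(\lambda',\theta').
\]
Multiplying by the density factors from Steps 1 and 2 proves the lemma.
\end{proof}

For independent uniform frames we have $P(\Delta>s)\le8e^{-Ns^2/2}$. Hence, for small enough $\epsilon>0$,
\begin{equation}\label{frames}
\E\big[\exp(CN^{1/4}\Delta+CN\Delta^3)\,;\,\Delta\le\epsilon\big]\to1 .
\end{equation}
The same holds with $|u\cdot u'|$ in place of $\Delta$.

\section{Computation of the TAP sum}\label{sec:sum}

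\begin{proof}[Proof of Theorem \ref{thm:sum}]
For $\Lambda\subset(2,A]$ let $\Sigma(\Lambda)$ be the sum of $e^{H_{\TAP}(m)-N\beta^2/2}$ over the non-zero relevant solutions with $\lambda(\hat m)\in\Lambda$. By (F1),
\[
Z_N^{\TAP}/Z_N=L_N^{-1}\big(1_{\{\beta\le\beta_d\}}+\Sigma((2,A])\big),
\]
and $L_N\to1$ by Lemma \ref{lem:planted}. By \eqref{KR1},
\begin{equation}\label{ESigma}
\E\Sigma(\Lambda)=c_N\int_\Lambda e^{N\Theta(\lambda)}\,e^{-N\Omega(\lambda)}\cD(\lambda,0)\,d\lambda ,
\end{equation}
where the integral is restricted to those $\lambda$ for which $q_\lambda$ exists.

If $\beta<\beta_d$ is fixed then $a\le\beta^2/\beta_d^2<1$. By Lemmas \ref{lem:theta} and \ref{lem:dets} 3) the mean \eqref{ESigma} is exponentially small. This proves 1).

In the window, substitute $\lambda=2+q_dyN^{-1/2}$. For fixed $y>0$ we have $1-v^2\sim2\sqrt{q_dy}N^{-1/4}$. By Lemmas \ref{lem:window} 1) and \ref{lem:dets} 2), the density of $N^{-1/8}\E\Sigma$ in the variable $y$ converges to
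\[
\frac{q_d}{\sqrt{\pi p}}\,\frac{e^{-\frac{p-2}p(y-t)^2}}{\sqrt2\,(q_dy)^{1/4}}=\frac{q_d^{1/4}}{\sqrt{2(p-1)}}\,y^{-1/4}g_t(y).
\]
It is dominated by $Cy^{-1/4}e^{-cy^2}$, by Lemmas \ref{lem:window} 1) and \ref{lem:dets} 3). So the mean has the asymptotics claimed in 2).

For fixed $\beta\in(\beta_d,\beta_s)$, Laplace's method and (F2) give, with $v=v(\lambda_*)$,
\[
\E\Sigma((2,A])\to\frac1{\sqrt{\pi p}}\,\frac v{\sqrt{1-v^2}}\sqrt{\frac{2\pi}{|\Theta''(\lambda_*)|}} .
\]
Here $v^2=(p-1)(1-q_*)$ and $1-v^2=(p-1)(q_*-q_d)$. By Lemma \ref{lem:theta} this is the constant in 3).

It remains to prove concentration. In case 2) let $\Lambda_N$ correspond to $y\in[1/R,R]$ and put $\lambda_0=2$. In case 3) let $\Lambda_N=\{|\lambda-\lambda_*|\le RN^{-1/2}\}$ and put $\lambda_0=\lambda_*$. For large $R$ the complement of $\Lambda_N$ carries an arbitrarily small fraction of the mean. By the inequalities of Markov and Chebyshev it is therefore enough to show that
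\begin{equation}\label{second}
\E\Sigma(\Lambda_N)^2\le(1+o(1))(\E\Sigma(\Lambda_N))^2 .
\end{equation}
Each term of $\Sigma(\Lambda_N)$ equals $e^{-NI(\lambda_0)+o(N)}$. By (F3) the pairs with $|u\cdot u'|>\epsilon$ contribute $o(1)$, while $\E\Sigma(\Lambda_N)\ge c$. For the other pairs apply the two-point Kac-Rice formula and Lemma \ref{lem:pairs} with $b=0$. Choose $\tau,\tau'$ orthogonal to each other and to $u,u'$, so that $\Delta=|u\cdot u'|$. Then \eqref{frames} gives \eqref{second}.
\end{proof}

\section{Gibbs mass of the slices}\label{sec:gibbs}

From now on $\beta$ is in the window. We compute the mean number of slices that contain the planted point, show that there is rarely more than one, and then prove concentration.

\begin{lem}\label{lem:first}
For every interval $J\subset(0,\infty)$ we have $\E_\Q\cN_J(\sigma)\to\int_Jg_t$.
\end{lem}

\begin{proof}
By \eqref{KR2},
\[
\E_\Q\cN_J=c_Nc_N'\int_{y\in J}\int_{|\alpha-\sqrt{q_\lambda}|\le\ell_N}\frac{e^{N\Gamma(\lambda,\alpha^2)}}{(1-\alpha^2)^{3/2}}\,e^{-N\Omega(\lambda)}\cD(\lambda,\theta)\,d\alpha\,d\lambda ,
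\]
where $\theta=w(\alpha^2)=v+O(N^{-1/3})$.

First let $\lambda\le\lambda_N$. Then $N\Gamma\le C$ by Lemma \ref{lem:window}, because $N\ell_N^3\le1$. Also $|1-\theta|\le CN^{-3/10}$. By Lemma \ref{lem:dets} 5) this range contributes at most
\[
CN\ell_NN^{-3/10}\int_0^{N^{-3/5}}x^{-1/4}dx\le CN^{-1/12}.
\]

Now let $\lambda\ge\lambda_N$. Then $1-v^2\ge cN^{-3/10}$, which is much larger than $N^{-1/3}$. So the cubic error in Lemma \ref{lem:window} 2) is $o(\kappa s^2)$, and Lemma \ref{lem:dets} gives $e^{-N\Omega}\cD(\lambda,\theta)=(1+o(1))v\sqrt{1-v^2}$. After the Gaussian integration over $\alpha$, the density in $\lambda$ is at most
\[
(1+o(1))\,c_N\frac{v\sqrt{1-v^2}\,e^{N\Theta}}{(1-q_\lambda)^{3/2}\sqrt\kappa}=(1+o(1))\,\frac{c_N\,v\,e^{N\Theta}}{\sqrt{(1-q_\lambda)(pq_\lambda-p+2)}} .
\]
For fixed $y>0$ this is an equality, since $\kappa\asymp N^{-1/4}$ and hence $N\kappa\ell_N^2\to\infty$. As $pq_d-p+2=q_d$, the density in $y$ converges to $g_t(y)$. It is dominated by $Ce^{-cy^2}$, and the lemma follows.
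\end{proof}

\begin{lem}\label{lem:unique}
For every interval $J\subset(0,\infty)$ we have $\E_\Q(\cN_J(\sigma)-1)_+\to0$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:first} we may assume that $J$ is compact. By Lemma \ref{lem:window} 1) there are constants $0<k_1<k_2$ such that, for large $N$, every $m$ counted by $\cN_J(\sigma)$ has $\hat m$ in the interior of
\[
\mathcal Z=\big\{u\in S_{N-1}:u\cdot\sigma>0,\ \ k_1\le N^{1/4}\big((u\cdot\sigma)^2-q_d\big)\le k_2\big\}.
\]

\emph{Step 1: a Morse inequality.} The gradient and Hessian of $H$ at a point are jointly non-degenerate, and the same is true for $H|_{\partial\mathcal Z}$. So almost surely both functions are Morse, and $H$ has no critical point on $\partial\mathcal Z$. Morse theory for $-H$ on a manifold with boundary \cite{Lau11} gives a chain complex that computes the homology of $\mathcal Z$. Its generators in degree $k$ are the interior critical points of index $k$, and some of the critical points of index $k$ of the restriction to $\partial\mathcal Z$. As $\mathcal Z$ is connected, the number of generators in degree $0$ is at most one plus the number in degree $1$. Therefore
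\[
(\cN_J-1)_+\le n_{\rm int}+n_{\partial}.
\]
Here $n_{\rm int}$ counts the critical points of $H$ in $\mathcal Z$ that are not local maxima, and $n_\partial$ counts the critical points of $H|_{\partial\mathcal Z}$ with indefinite Hessian.

\emph{Step 2: the interior.} Fix $q$ with $k_1\le N^{1/4}(q-q_d)\le k_2$. By \eqref{wexp} we have $1-w(q)\asymp N^{-1/4}$. So $\bar\lambda=w(q)+1/w(q)$ satisfies $q_{\bar\lambda}=q$ and $\bar\lambda-2\asymp N^{-1/2}$. By Lemma \ref{lem:window} 1),
\[
\Gamma(\bar\lambda,q)\le C/N,\qquad|\partial_\lambda\Gamma(\bar\lambda,q)|\le CN^{-1/2}.
\]
The second derivative $\partial^2_\lambda\Gamma=I''$ is at most $-\frac{p-2}{2p}$ for $\lambda\ne\pm2$, and at most $-cN^{1/4}$ on $(2,\bar\lambda]$. Integrating twice gives, for all real $\lambda$,
\begin{equation}\label{Gbound}
N\Gamma(\lambda,q)\le C-cN(\lambda-\bar\lambda)^2-cN^{1/4}1_{\{\lambda\le\lambda_N\}} .
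\end{equation}
Let $M=\lambda-W_1-w(q)\tau\tau^T$. Expanding the determinant in the rank-one term and using Lemma \ref{lem:dets} 1) gives $\|\det M\|_2\le N^Ce^{N\Omega}$. By \eqref{KR2} and Cauchy-Schwarz,
\[
\E_\Q n_{\rm int}\le N^C\sup_q\int e^{N\Gamma(\lambda,q)}\,P(M\text{ is not positive definite})^{1/2}d\lambda .
\]
The range $\lambda\le\lambda_N$ is negligible by \eqref{Gbound}. Next, $w(q)<1$ and $v(\lambda_N)+N^{-1/3}<1$. So by \eqref{iso} it is overwhelmingly likely that $M$ is positive definite at $\lambda=\lambda_N$, and hence for all larger $\lambda$. Thus $\E_\Q n_{\rm int}\to0$.

\emph{Step 3: the boundary.} A component of $\partial\mathcal Z$ is a section $\{u\cdot\sigma=\sqrt q\}$ with $q=q_d+k_iN^{-1/4}$. The planted term is constant there. Rescaled to $S_{N-2}$, the field $H^0$ is isotropic with mixture $\zeta(x)=(q+(1-q)x)^p$. Put
\[
\omega^2=\zeta''(1)/\zeta'(1)=(p-1)(1-q),\qquad\text{so that }1-\omega\asymp N^{-1/4}.
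\]
The gradient has covariance $N\zeta'(1)\mathrm{Id}$. The Hessian is independent of it and equals $N\sqrt{\zeta''(1)}(W_2-\lambda)$, with an independent $\lambda\sim\mathsf N(0,\frac{1+\omega^2}{N\omega^2})$; see \cite{Fyo15,BCNS22}. The Kac-Rice formula, Lemma \ref{lem:dets} 1) and Cauchy-Schwarz bound the contribution of this component to $\E_\Q n_\partial$ by
\[
N^C\int e^{N\Xi(\lambda)}P(\|W_2\|\ge|\lambda|)^{1/2}d\lambda,\qquad\Xi(\lambda)=\frac12+\log\omega-\frac{\omega^2\lambda^2}{2(1+\omega^2)}+\Omega(\lambda).
\]
The function $\Xi$ is even, increases on $[0,2]$ and is at most $C-c\lambda^2$. For $\lambda>2$ we have $\Xi'=\frac{v^2-\omega^2}{v(1+\omega^2)}$. Hence its maximum is $\Xi(\omega+1/\omega)=0$.

The set of $\lambda\ge\lambda_N$ with $v\ge(1+\omega)/2$ is an interval of length at least $cN^{-1/2}$, and $\Xi'\ge cN^{-1/4}$ on it. So $N\Xi\le-cN^{1/4}$ for $|\lambda|\le\lambda_N$. For $|\lambda|\ge\lambda_N$ the probability is $O(N^{-D})$ for every $D$, by \eqref{iso}. Thus $\E_\Q n_\partial\to0$.
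\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
By Lemmas \ref{lem:unique} and \ref{lem:planted},
\begin{equation}\label{excess}
\int(\cN_J-1)_+\,dG_N\to0\quad\text{in probability},
\end{equation}
which proves the second claim. For the first we may take $J$ compact, by Lemma \ref{lem:first}. Define a random measure on pairs $(u,\sigma)$ by
\[
\mu=\sum_{m:\,y(m)\in J}\delta_{\hat m}\otimes G_N|_{B(m)},
\]
where the sum is over non-zero relevant solutions. Its mass is $|\mu|=\int\cN_J\,dG_N$. Put $U_N=L_N|\mu|$ and $\pi_J=\int_Jg_t$. By \eqref{excess} it suffices to prove that $U_N\to\pi_J$ in probability.

We have $\E U_N\to\pi_J$ by Lemma \ref{lem:first}. Also $U_N\le L_N+L_N\int(\cN_J-1)_+dG_N$, and the right side tends to $1$ in $L^1$. So $U_N$ is uniformly integrable.

Each pair $(u,\sigma)$ determines a frame $(u,\tau)$ and an overlap $\alpha$, and $1-\theta v\ge cN^{-1/4}$ on the support of $\mu$. For independent uniform $u$ and $\sigma$, the frame is uniform and independent of $\alpha$. So the two-point Kac-Rice formula, Lemma \ref{lem:pairs} with $b=\beta$ and \eqref{frames} give, for small $\epsilon$,
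\begin{equation}\label{near}
\E\big[L_N^2\,\mu^{\otimes2}(\Delta\le\epsilon)\big]\le\pi_J^2+o(1).
\end{equation}
We claim that
\begin{equation}\label{far}
\mu^{\otimes2}(\Delta>\epsilon)\to0\quad\text{in probability}.
\end{equation}
Given this, \eqref{near} yields events $\mathcal A_N$ of probability tending to one with $\E[U_N^21_{\mathcal A_N}]\le\pi_J^2+o(1)$. By uniform integrability $\E[U_N1_{\mathcal A_N}]\to\pi_J$. Hence $\E[(U_N-\pi_J)^21_{\mathcal A_N}]\to0$, as required.

It remains to prove \eqref{far}. The vector $\tau$ is a combination of $u$ and $\sigma$ with bounded coefficients. So it is enough to show, for each $\epsilon'>0$, that the pairs for which one of $|u\cdot u'|$, $|u\cdot\sigma'|$, $|\sigma\cdot u'|$, $|\sigma\cdot\sigma'|$ exceeds $\epsilon'$ have vanishing mass.

Take $c_0$ from (F3) for $\lambda_0=2$ and $\epsilon'$. At $\beta_0=\beta_d$ the function $\chi$ of Lemma \ref{lem:planted} is decreasing, and direct substitution gives $\chi(q_d)=-2I(2)$. Choose $\delta\in(0,q_d)$ with $\frac12\chi(q_d-\delta)<-I(2)+c_0/4$, and let
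\[
\mathcal G=\big\{\sigma:\cN_J(\sigma)\le1,\ \ G_N(\sigma':\sigma\cdot\sigma'\ge q_d-\delta)\le e^{-N(I(2)-c_0/4)}\big\}.
\]
By Lemma \ref{lem:planted} and \eqref{excess}, $\mu(\sigma\notin\mathcal G)\le G_N(\mathcal G^c)+\int(\cN_J-1)_+dG_N\to0$ in probability. We may thus replace $\mu$ by its restriction $\tilde\mu$ to $\sigma\in\mathcal G$.

The $\sigma$-marginal of $\tilde\mu$ is at most $G_N$. For every unit vector $x$,
\[
\int(x\cdot\sigma)^2dG_N\le\Big\|\int\sigma\sigma^TdG_N\Big\|_{\rm HS}=\Big(\int(\sigma\cdot\sigma')^2dG_N^{\otimes2}\Big)^{1/2}\to0 .
\]
This handles the three inner products that involve $\sigma$ or $\sigma'$.

For $u\cdot u'$, consider $m$ with $G_N(B(m)\cap\mathcal G)>0$, and let $\nu$ be $G_N$ conditioned on this set. Then
\[
\int\sigma\cdot\sigma'\,d\nu^{\otimes2}\ge\Big(\int\sigma\cdot\hat m\,d\nu\Big)^2\ge q_d-\delta/2 ,
\]
so $\nu^{\otimes2}(\sigma\cdot\sigma'\ge q_d-\delta)\ge\delta/2$. By the definition of $\mathcal G$ it follows that $G_N(B(m)\cap\mathcal G)\le\frac2\delta e^{-N(I(2)-c_0/4)}$. With (F3) we get
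\[
\E\,\tilde\mu^{\otimes2}(|u\cdot u'|>\epsilon')\le4\delta^{-2}e^{-c_0N/2}.
\]
This proves \eqref{far}.
\end{proof}

\section{Lower bound for the relaxation}\label{sec:dyn}

\begin{proof}[Proof of Theorem \ref{thm:dyn}]
Take $\ell_N=N^{-1/3}$ and fix $J=[y_1,y_2]$ with $y_h<y_1<y_2$. For each non-zero relevant solution $m$ with $y(m)\in J$, let
\[
\alpha_m=\sqrt{2q_d-|m|^2},\qquad\phi_m(\sigma)=\min\{1,N(\sigma\cdot\hat m-\alpha_m)_+\}.
\]
By Lemma \ref{lem:window} 1) we have $\alpha_m^2=q_d-o(1)$, and $\phi_m=1$ on $B(m)$ for large $N$. The Dirichlet form of the dynamics satisfies
\[
\mathcal E(\phi_m)=\frac1N\int|\nabla_{\rm sp}\phi_m|^2dG_N\le N\,G_N\big(0\le\sigma\cdot\hat m-\alpha_m\le1/N\big).
\]
By \eqref{KR2}, Lemma \ref{lem:dets} 3) and Lemma \ref{lem:window} 3),
\[
\E\Big[L_N\sum_m\mathcal E(\phi_m)\Big]\le N^C\exp\Big(-\frac43(q_dy_1)^{3/2}N^{1/4}\Big).
\]
Since $\frac43(q_dy_1)^{3/2}>h$, we get $T_N\sum_m\mathcal E(\phi_m)\to0$ in probability.

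Now fix $H$, and write $\mathbf E$ and $\mathbf P$ for expectation and probability over the dynamics. For $\sigma$ with $\cN_J(\sigma)=1$ let $m$ be the corresponding solution, and let $\pi(\sigma)=\mathbf P_\sigma(\sigma_{T_N/2}\cdot\hat m\le\alpha_m)$. A stationary reversible process satisfies $\mathbf E(\phi(\sigma_s)-\phi(\sigma_0))^2\le2s\,\mathcal E(\phi)$. Hence
\[
\int_{\{\cN_J=1\}}\pi\,dG_N\le\sum_m\mathbf E\big(\phi_m(\sigma_{T_N/2})-\phi_m(\sigma_0)\big)^2\le T_N\sum_m\mathcal E(\phi_m)\to0 .
\]
For such $\sigma$ we have $\hat m\cdot\mathbf E_\sigma\sigma_{T_N/2}\ge\alpha_m-2\pi(\sigma)$, and so $|\mathbf E_\sigma\sigma_{T_N/2}|^2\ge\alpha_m^2-4\pi(\sigma)$. By reversibility,
\[
C_N(T_N)=\int|\mathbf E_\sigma\sigma_{T_N/2}|^2\,G_N(d\sigma)\ge q_d\,G_N(\cN_J=1)-o(1)
\]
in probability. Apply Theorem \ref{thm:gibbs}, and let $y_1\downarrow y_h$ and $y_2\uparrow\infty$.
\end{proof}

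\begin{thebibliography}{BCNS22}
\bibitem[AB\v C13]{ABC13} A. Auffinger, G. Ben Arous, J. \v Cern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.} 66 (2013).
\bibitem[B\v CNS22]{BCNS22} D. Belius, J. \v Cern\'y, S. Nakajima, M. A. Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. \emph{J. Stat. Phys.} 186 (2022).
\bibitem[BJ24]{BJ24} G. Ben Arous, A. Jagannath. Shattering versus metastability in spin glasses. \emph{Comm. Pure Appl. Math.} 77 (2024).
\bibitem[BS22]{BS22} D. Belius, M. A. Schmidt. Phase diagram for the TAP energy of the $p$-spin spherical mean field spin glass model. arXiv:2207.02821.
\bibitem[Che13]{Che13} W.-K. Chen. The Aizenman-Sims-Starr scheme and Parisi formula for mixed $p$-spin spherical models. \emph{Electron. J. Probab.} 18 (2013).
\bibitem[CHS93]{CHS93} A. Crisanti, H. Horner, H.-J. Sommers. The spherical $p$-spin interaction spin-glass model: the dynamics. \emph{Z. Phys. B} 92 (1993).
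\bibitem[CS95]{CS95} A. Crisanti, H.-J. Sommers. Thouless-Anderson-Palmer approach to the spherical $p$-spin spin glass model. \emph{J. Phys. I} 5 (1995).
\bibitem[DS25]{DS25} A. Dembo, E. Subag. Dynamics for spherical spin glasses: Gibbs distributed initial conditions. arXiv:2503.23342.
\bibitem[EMS23]{EMS23} A. El Alaoui, A. Montanari, M. Sellke. Shattering in pure spherical spin glasses. arXiv:2307.04659.
\bibitem[FPRR11]{FPRR11} S. Franz, G. Parisi, F. Ricci-Tersenghi, T. Rizzo. Replica field theory of the dynamical transition in glassy systems. arXiv:1105.5230. See also arXiv:1008.0996.
\bibitem[Fyo15]{Fyo15} Y. V. Fyodorov. High-dimensional random fields and random matrix theory. \emph{Markov Process. Related Fields} 21 (2015).
\bibitem[HMP24]{HMP24} B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv:2404.15651.
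\bibitem[JLM20]{JLM20} A. Jagannath, P. Lopatto, L. Miolane. Statistical thresholds for tensor PCA. \emph{Ann. Appl. Probab.} 30 (2020).
\bibitem[Kim26]{Kim26} T. Kim. Non-shattering at and above the dynamical temperature in the spherical pure $p$-spin model. arXiv:2608.14369.
\bibitem[K\"os08]{Kos08} H. K\"osters. On the second-order correlation function of the characteristic polynomial of a real symmetric Wigner matrix. \emph{Electron. Commun. Probab.} 13 (2008).
\bibitem[KPV93]{KPV93} J. Kurchan, G. Parisi, M. A. Virasoro. Barriers and metastable states as saddle points in the replica approach. \emph{J. Phys. I} 3 (1993).
\bibitem[KY13]{KY13} A. Knowles, J. Yin. The isotropic semicircle law and deformation of Wigner matrices. \emph{Comm. Pure Appl. Math.} 66 (2013).
\bibitem[Lau11]{Lau11} F. Laudenbach. A Morse complex on manifolds with boundary. \emph{Geom. Dedicata} 153 (2011).
\bibitem[LR10]{LR10} M. Ledoux, B. Rider. Small deviations for beta ensembles. \emph{Electron. J. Probab.} 15 (2010).
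\bibitem[Meh04]{Meh04} M. L. Mehta. \emph{Random Matrices}, third edition. Elsevier, 2004.
\bibitem[OD14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[SBBB09]{SBBB09} T. Sarlat, A. Billoire, G. Biroli, J.-P. Bouchaud. Predictive power of MCT: numerical test and finite size scaling for a mean field spin glass. \emph{J. Stat. Mech.} (2009), P08014.
\bibitem[Sub17a]{Sub17a} E. Subag. The complexity of spherical $p$-spin models: a second moment approach. \emph{Ann. Probab.} 45 (2017).
\bibitem[Sub17b]{Sub17b} E. Subag. The geometry of the Gibbs measure of pure spherical spin glasses. \emph{Invent. Math.} 210 (2017).
\bibitem[Sub23]{Sub23} E. Subag. The free energy of spherical pure $p$-spin models: computation from the TAP approach. \emph{Probab. Theory Related Fields} 186 (2023).
\bibitem[SZ21]{SZ21} E. Subag, O. Zeitouni. Concentration of the complexity of spherical pure $p$-spin models at arbitrary energies. \emph{J. Math. Phys.} 62 (2021).
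\bibitem[Tal06]{Tal06} M. Talagrand. Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} 134 (2006).
\bibitem[TAP77]{TAP77} D. J. Thouless, P. W. Anderson, R. G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.} 35 (1977).
\end{thebibliography}

\end{document}
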